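# Endogenous probit with a function-valued instrument: sharp thresholds for strength and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probit model with one endogenous regressor, normal errors and bounded exogenous variables, where the instrument takes values in a Hilbert space and has an unknown distribution. Seong (2022) obtains a normal limit when the instrument strength $\mu_n$ grows faster than $n^{1/4}$ and the first stage satisfies a source condition of order $\rho\ge 3/2$. We show that, for any $\mu_n\to\infty$ and $\rho>-1/2$, uniform inference is governed by $\Delta_n=\mu_n^2/n^{1+2\rho}$. If $\Delta_n\to0$, Seong's variance can be matched. If $1\ll\Delta_n\ll\sqrt n$, the rates survive, but the best variance that can be guaranteed for the endogenous coefficient is that of an unrestricted first stage, which can be larger by any factor. If $\Delta_n\gg\sqrt n$, the rates are lost, and we find the minimax exponent for the normalized parameter vector. This last failure occurs only when $\mu_n$ exceeds $n^{1/4}$.

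## 1 Introduction

The control function estimator of Rivers and Vuong (1988) is a standard tool for binary outcomes with an endogenous regressor. It puts the first-stage residual inside a nonlinear link, so errors in the first stage matter more than they do in two-stage least squares. The concern is greatest when the instrument is a long vector or a curve.

Building on Carrasco (2012), Seong (2022) regularizes the first stage and allows the instrument to be both function-valued and nearly weak. The normal limit in Theorem 4 of that paper requires a strength $\mu_n\gg n^{1/4}$, a source exponent $\rho\ge3/2$, and a condition on the regularization scheme that ridge regression may fail. The same $n^{1/4}$ rate appears in nonlinear GMM (Antoine and Renault, 2009), so one might expect it to be intrinsic.

This paper determines how far the conditions on $\mu_n$ and $\rho$ can be relaxed by any estimator. We take one endogenous regressor, normal errors and bounded exogenous variables, and ask for statements that hold uniformly over the first stage and the distribution of the instrument. For $\mu_n=n^\omega$, $0<\omega\le1/2$ and $\rho>-1/2$, the answer is as follows.

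| Source exponent | What is attainable | Lower bound |
|---|---|---|
| $\rho>\omega-\frac12$ | Seong's rates, with variance at most Seong's $\mathcal W$ | |
| $\omega-\frac34<\rho<\omega-\frac12$ | The same rates, with the variance $\mathcal V$ of an unrestricted first stage | $\mathcal V$ cannot be improved for the endogenous coefficient |
| $\rho<\omega-\frac34$ | Normalized error $n^{2\omega-2-2\rho}\log n$ | The exponent cannot be improved |

Thus the $n^{1/4}$ condition can be dropped. Below that strength every $\rho>-1/2$ permits a normal limit, and only stronger instruments call for more smoothness. The middle row contains our main lower bound. There, linearity of the first stage is true and would reduce the variance in a classical calculation, but no estimator can exploit it uniformly.

Our estimators use a leave-one-out ridge fit, as Hansen and Kozbur (2014) do in the linear model, with a penalty so small that the fit may have nearly $n$ degrees of freedom. We remove the effect of its noise exactly, adapting corrected scores from the measurement error literature (Stefanski, 1989; Nakamura, 1990). The benefit of undersmoothing is known from Newey and Robins (2018). Existing two-step theory does not give the table above. Cattaneo, Jansson and Ma (2019) allow $O(\sqrt n)$ first-stage regressors. Chernozhukov et al. (2018) ask for a first-stage error of $o(n^{-1/4})$, which the usual ridge bound does not provide when instruments are strong and $\rho<0$. Bonhomme, Jochmans and Weidner (2024) weaken that requirement for nuisance parameters in blocks of bounded dimension. Hirshberg and Wager (2021) attain a projection variance analogous to $\mathcal W$ for linear functionals over Donsker classes.

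That information bounds can be unattainable goes back to Ritov and Bickel (1990). Robins et al. (2009) and Bradic et al. (2019) bound *rates* by perturbing a regression and its Riesz representer together. We use this idea to obtain an exact *variance* in a range where the rate is unaffected. For the last row we embed the problem of separating signal from noise studied by Verzelen and Gassiat (2018), and the sharp exponent relies on their theorem.

Section 2 describes the model. Section 3 gives the estimators and their properties, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the appendices.

## 2 The Model

We observe iid copies of $(y_i,Y_i,X_i)$, where $X_i=(W_i,Z_i)$ and

$$y_i=1\{\beta Y_i+W_i'\lambda+\psi V_i\ge\eta_i\},\qquad Y_i=\gamma_i+V_i,\qquad \gamma_i=W_i'\pi_W+\tau_nf_i,\qquad f_i=\langle\pi,Z_i\rangle .\tag{2.1}$$

The vector $W_i$ has fixed positive dimension, and $Z_i$ lies in an infinite-dimensional separable Hilbert space $\mathcal H$. Throughout, $\tau_n=\mu_n/\sqrt n\le1$ and $\mu_n\to\infty$. Let $\delta=\beta+\psi$ and $\theta=(\beta,\lambda',\delta)'$. Seong's normalizing matrix $\mathcal S_n$ is given here by

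$$\mathcal S_n'\theta=(\tau_n\beta,\ (\lambda+\beta\pi_W)',\ \delta)'.$$

A root-$n$ rate for $\mathcal S_n'\theta$ therefore means the rate $\mu_n$ for $\beta$ and $\sqrt n$ for $\delta$. Let $\mathcal K=\mathbb E[Z_i\otimes Z_i]$, with positive eigenvalues $\kappa_j$ and eigenfunctions $\varphi_j$.

**Assumption 1.** Given $X_i$, the errors $V_i\sim N(0,\sigma^2)$ and $\eta_i\sim N(0,1)$ are independent.

**Assumption 2.** The quantities $\|\theta\|$, $\|\pi_W\|$, $\sigma^2$, $\sigma^{-2}$, $\|W_i\|$, $\|Z_i\|$ and $|f_i|$ are at most $C_0$. Moreover, $\mathbb E[Z_iW_i']=0$, $\mathbb E[W_iW_i']\succeq \mathcal I/C_0$ and $\mathbb E f_i^2\ge1/C_0$.

**Assumption 3.** For a fixed $\rho>-1/2$, $\|\pi\|_\rho^2:=\sum_j\kappa_j^{-2\rho}\langle\pi,\varphi_j\rangle^2\le B$.

The orthogonality condition extends the centering of $Z_i$. Boundedness of $Z_i$ replaces Seong's fourth-moment and entropy conditions. Assumption 3 bounds the norm of $\pi$ when $\rho=0$, and at $\rho=-1/2$ it would only bound $\mathbb Ef_i^2$.

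We write $\mathcal P_n(B)$ for the set of laws satisfying (2.1) and Assumptions 1–3, and define

$$\Delta_n=\mu_n^2/n^{1+2\rho}.$$

To interpret this index, suppose that $Z_i$ contains $n$ orthonormal instruments, scaled by $n^{-1/2}$. Assumption 3 then allows this block a concentration parameter of order $\Delta_n$.

### 2.1 Two asymptotic variances

Let $g_i=(f_i,W_i',V_i)'$, $I_i=\beta\gamma_i+W_i'\lambda+\delta V_i$ and $\nu=\psi^2\sigma^2$. Define

$$r_i=\frac{\phi(I_i)\{y_i-\Phi(I_i)\}}{\Phi(I_i)\{1-\Phi(I_i)\}},\qquad q_i=\mathbb E[r_i^2|X_i]\in(0,1),\qquad d_i=\mathbb E[r_i^2g_i|X_i],\qquad \Gamma=\mathbb E[r_i^2g_ig_i'].$$

Let $\bar d_i$ be the $L^2$ projection of $d_i$ on the closed linear span of $(W_i,Z_i)$, and set

$$\mathcal W=\Gamma^{-1}+\nu\,\Gamma^{-1}\mathbb E[\bar d_i\bar d_i']\,\Gamma^{-1},\qquad \mathcal V=\Big(\Gamma-\mathbb E\Big[\frac{\nu\,d_id_i'}{1+\nu q_i}\Big]\Big)^{-1}.$$

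The matrix $\mathcal W$ is the variance in Seong's Theorem 4 for the regularized conditional maximum likelihood estimator.

The matrix $\mathcal V$ is the information bound when $\gamma_i$ is an unrestricted function of $X_i$. Indeed, the score for $\mathcal S_n'\theta$ is $r_ig_i$, and the score for $\gamma_i$ is $s_{\gamma i}=V_i/\sigma^2-\psi r_i$. The residual from regressing the first on the second, given $X_i$, is

$$s_i^*=r_ig_i+\frac{\psi\sigma^2d_i}{1+\nu q_i}s_{\gamma i}=r_i\Big(g_i-\frac{\nu d_i}{1+\nu q_i}\Big)+\frac{\psi d_iV_i}{1+\nu q_i},\qquad \mathbb E[s_i^*s_i^{*\prime}]=\mathcal V^{-1}.\tag{2.2}$$

Both matrices have eigenvalues bounded above and away from zero, by constants that do not depend on $B$. To see this, note that $\Gamma\succeq c\,\mathbb E[g_ig_i'1\{|V_i|\le1\}]$. Also, $d_id_i'\preceq q_i\mathbb E[r_i^2g_ig_i'|X_i]$ gives $\mathcal V^{-1}\succeq\Gamma/(1+\nu)$.

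**Example 1.** Let $Z_i=f_i$ be a random sign independent of $W_i$, and let $\beta=0$ and $\psi\neq0$. Then $q_i$ depends only on $W_i$, the first coordinate of $\bar d_i$ is $f_i\mathbb Eq_i$, and the first rows of $\Gamma$ and $\mathcal V^{-1}$ vanish off the diagonal. Hence

$$\mathcal W_{11}=\frac{1+\nu\mathbb Eq_i}{\mathbb Eq_i},\qquad \mathcal V_{11}=\Big(\mathbb E\frac{q_i}{1+\nu q_i}\Big)^{-1}.$$

By Jensen's inequality, $\mathcal V_{11}>\mathcal W_{11}$ unless $q_i$ is constant.

The ratio can be arbitrarily large. Let $W_i'\lambda$ equal zero with probability $p$, and otherwise equal a value that we send to infinity. The ratio tends to $(1+\nu q_0)/(1+p\nu q_0)$, where $q_0$ is the value of $q_i$ at $W_i'\lambda=0$. Since $q_0\asymp\nu^{-1/2}$ as $\nu\to\infty$, this approaches $1/p$. In this example $\mathcal W$ gains by learning the first stage from units whose outcome is almost certain.

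## 3 Estimator and Asymptotic Properties

### 3.1 Estimator

Choose $L=L_n\to\infty$ with $L^2\le\log\mu_n$, and let $T=\log L$ and $\vartheta=(\theta',\sigma^2)'$. We set aside two subsamples of size $n_0=\lceil n/\mu_n\rceil=o(n)$, and continue to write $n$ for the size of the remaining sample.

**Step 1 (pilot).** In the first subsample, let $\check\pi_W$ be the OLS coefficient of $Y$ on $W$. Let $\check Z$ be $Z$ minus its OLS fit on $W$, with sample covariance $\check{\mathcal K}$. Set

$$\check\pi=(\check{\mathcal K}+\mu_n^{-1/8}\mathcal I)^{-1}\frac1{n_0\tau_n}\sum\check Z_iY_i,\qquad \check f=\langle\check\pi,\check Z\rangle,\qquad\check\gamma=W'\check\pi_W+\tau_n\check f .$$

In the second subsample, let $\check x_i=(\check\gamma_i,W_i',Y_i-\check\gamma_i)'$. Let $\check\theta$ solve $\sum\check x_i\{y_i-\Phi(\check x_i'\theta)\}=0$, and let $\check\sigma^2$ be the average of $(Y_i-\check\gamma_i)^2$. Each of $\check\pi_W$, $\check f$ and $\check\vartheta$ is projected on the range allowed by Assumption 2 before it is used.

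**Step 2 (ridge).** In the main sample, let $Q$ be the hat matrix of the problem

$$\min_{a,p}\ \sum_i(Y_i-W_i'a-\langle p,Z_i\rangle)^2+L\|p\|^2 .$$

Put $H_{ij}=1\{i\ne j\}Q_{ij}/(1-Q_{ii})$, $\tilde\gamma_i=\sum_jH_{ij}Y_j$ and $h_i=\sum_jH_{ij}^2$.

**Step 3 (corrected moments).** Take $w_i=g_i$ for the first estimator and $w_i=g_i-\nu d_i/(1+\nu q_i)$ for the second. Let $\ell_i^0=(r_iw_i',\,V_i^2-\sigma^2)'$. Define $\ell_i(y,Y)$ by evaluating $\ell_i^0$ at the pilot estimates, as a function of the outcomes, and multiplying by $1\{|Y|\le T\}$. With

$$\Omega=\begin{pmatrix}\sigma^2&\delta\sigma^2\\ \delta\sigma^2&1+\delta^2\sigma^2\end{pmatrix},\qquad \mathbf a=\binom1\beta,$$

define

$$M_i(\vartheta,\gamma,v)=\mathbb E\,\ell_i(1\{y^*\ge0\},Y),\qquad \binom Y{y^*}\sim N\Big(\binom{\gamma}{\beta\gamma+W_i'\lambda},\ \Omega-v\mathbf a\mathbf a'\Big).$$

At $v=0$ this is the mean of $\ell_i$ under the model. Subtracting $v\mathbf a\mathbf a'$ offsets normal noise of variance $v$ in the argument $\gamma$. Let

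$$\widehat M_i(\vartheta)=\big[M_i+(Y_i-\gamma)\,\partial_\gamma M_i+v\,\partial_\gamma^2M_i\big]_{\gamma=\tilde\gamma_i,\ v=\sigma^2h_i}.$$

**Step 4 (matching).** Let $D$ be the matrix with rows $d_i'$, $\check D$ its pilot version, and $\mathbf Y=(Y_1,\dots,Y_n)'$. For $j=1,2$, using the corresponding $w_i$, set

$$\Psi_j(\vartheta)=\frac1n\sum_i\{\ell_i(y_i,Y_i)-\widehat M_i(\vartheta)\}-\frac{1\{j=1\}}n\binom{\check\psi\,\check D'(\mathcal I-Q)\mathbf Y}{0}.$$

The estimator $\hat\vartheta_j=(\hat\theta_j',\hat\sigma_j^2)'$ minimizes $\|\Psi_j(\vartheta)\|$ over $\|\vartheta-\check\vartheta\|\le1/L$. All steps are well defined with probability tending to one, and the estimator is set arbitrarily otherwise. It does not use $B$.

### 3.2 Asymptotic Properties

**Theorem 1.** *Fix $B$. The following statements hold along every sequence $P_n\in\mathcal P_n(B)$.*

*(i) Suppose that $\Delta_n\to0$, and choose $L$ with $L^2\Delta_n\to0$. Let $\mathcal W_n=\Gamma^{-1}+\nu\Gamma^{-1}(D'Q^2D/n)\Gamma^{-1}$. Then*

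$$\mathcal W_n^{-1/2}\sqrt n\,\mathcal S_n'(\hat\theta_1-\theta)\to_dN(0,\mathcal I)\qquad\text{and}\qquad\mathcal W_n\preceq\mathcal W+o_p(1)\mathcal I .$$

*The convergence also holds conditionally on $X_1,\dots,X_n$, in probability.*

*(ii) Suppose that $\Delta_n=o(\sqrt n)$, and choose $L$ with $L^2\Delta_n=o(\sqrt n)$. Then $\mathcal V^{-1/2}\sqrt n\,\mathcal S_n'(\hat\theta_2-\theta)\to_dN(0,\mathcal I)$.*

*(iii) In all cases, $\mathcal S_n'(\hat\theta_2-\theta)=O_p(n^{-1/2}+\Delta_n\log n/n)$.*

Part (i) covers every $\rho>0$ at every strength, however slowly $\mu_n$ diverges. It also covers $\rho=0$ whenever $\mu_n=o(\sqrt n)$. Part (ii) covers every $\rho>-1/2$ when $\mu_n=O(n^{1/4})$, and every $\rho>-1/4$ when instruments are strong.

## 4 Lower Bounds

We start from a *base model*. This is a fixed instance of (2.1) that satisfies Assumptions 1 and 2 for some constant and has a finite-dimensional instrument. Only $\tau_n$ changes with $n$. When $\tau_n$ converges, the two variances of the base model have limits $\mathcal W_*$ and $\mathcal V_*$.

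In this section $C_0$ and $B_*$ are sufficiently large constants, depending on the base model and $\rho$, and $B_*\le B_n\le\log n$ for large $n$. A constant $B_n$ is the leading case. A slowly growing $B_n$ will settle the boundaries.

**Theorem 2.** *Fix a base model. Suppose that $\tau_n$ converges and $B_n\Delta_n\to\infty$. For large $n$ there are sets $\mathcal R_n\subset\mathcal P_n(B_n)$ on which $\mathcal W\to\mathcal W_*$ and $\mathcal V\to\mathcal V_*$ uniformly, and such that, for every estimator $\hat\beta$ and every $x>0$,*

$$\limsup_n\inf_{P\in\mathcal R_n}P\big(\mu_n|\hat\beta-\beta|\le x\big)\le2\Phi\big(x/\sqrt{\mathcal V_{*,11}}\big)-1 .$$

When $B_n$ is constant and $1\ll\Delta_n\ll\sqrt n$, Theorem 1(ii) attains this bound, so $\mathcal V_{*,11}$ is the exact minimax variance on $\mathcal R_n$. By Example 1, intervals whose length is dictated by $\mathcal W$ can then have arbitrarily poor coverage, whatever estimator they are centered on.

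The construction appends more than $n$ instruments. An unknown combination of them is weakly correlated with the least favorable nonlinear function of the original exogenous variables. A linear first stage can then imitate a nonlinear one.

**Theorem 3.** *(i) If $B_n\Delta_n/\sqrt n\to\infty$, there is $x_n\to\infty$ such that*

$$\liminf_n\inf_{\hat\delta}\sup_{P\in\mathcal P_n(B_n)}P\big(\sqrt n|\hat\delta-\delta|\ge x_n\big)\ge1/2 .$$

*(ii) If $\rho\le0$, then for every $\varepsilon>0$,*

$$\liminf_n\inf_{\hat\delta}\sup_{P\in\mathcal P_n(B_*)}P\big(|\hat\delta-\delta|\ge\Delta_nn^{-1-\varepsilon}\big)>0 .$$

*Both statements also hold with $\beta$ in place of $\delta$.*

Since $\delta$ is a coordinate of $\mathcal S_n'\theta$, Theorem 1(iii) has the optimal exponent when $\Delta_n\gg\sqrt n$. Combining the theorems gives necessary and sufficient conditions.

**Corollary 1.** *Let $C_0$ be sufficiently large.*

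*(a) There is an estimator $\hat\beta$ satisfying*

$$\liminf_n\inf_{P\in\mathcal P_n(B)}P\big(\mu_n|\hat\beta-\beta|\le x\sqrt{\mathcal W_{11}}\big)\ge2\Phi(x)-1\quad\text{for all }B\text{ and }x>0$$

*if and only if $\Delta_n\to0$.*

*(b) There is an estimator $\hat\theta$ satisfying*

$$\lim_{x\to\infty}\sup_B\limsup_n\sup_{P\in\mathcal P_n(B)}P\big(\sqrt n\|\mathcal S_n'(\hat\theta-\theta)\|>x\big)=0$$

*if and only if $\Delta_n=o(\sqrt n)$.*

**Remark 1.** With strong instruments, the exponent $3/2$ can therefore be replaced by any $\rho>0$ if the variance is to be kept, and by any $\rho>-1/4$ if only the rate is. Neither range can be enlarged in the sense of Corollary 1. These bounds concern uniform validity. The difficult laws change with $n$, as is usual with many instruments.

## 5 Conclusion

In the probit model studied here, strength and smoothness enter uniform inference through the single index $\Delta_n$, with thresholds at $1$ and $\sqrt n$. The first threshold concerns the variance and the second the rate.

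Some questions remain. Our tuning uses $\mu_n$, and we have not studied finite-sample performance or several endogenous regressors. When $\Delta_n\gg\sqrt n$ and $\tau_n\to0$, we do not determine the best rate for $\beta$ alone. Theorem 3 also uses the normalization $\operatorname{Var}(\eta_i)=1$ and makes no claim about the average structural function.

## Appendix A: Proofs of the results in Section 3

In this appendix $\vartheta_0$ is the true value, and $\mathcal F$ is generated by the pilot subsamples and $X_1,\dots,X_n$. The constants $c,C>0$ depend only on $C_0$, $B$, $\rho$ and the dimension of $W_i$. We write $C_T$ for a bound of the form $CT^C$, so that $C_T=o(L^c)$ for every $c>0$. Bold letters stack observations, and

$$t=t(\vartheta)=\big((\theta-\theta_0)'\mathcal S_n,\ \sigma^2-\sigma_0^2\big)'.$$

Note that $\|\mathcal S_n\|\le C$ and $\|\mathcal S_n^{-1}\|\le C/\tau_n$.

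### A.1 Proof of Theorem 1

By Lemma 3, uniformly over $\|\vartheta-\vartheta_0\|\le2/L$,

$$\frac1n\sum_i\{\ell_i-\widehat M_i(\vartheta)\}=\frac1n\sum_i\binom{r_iw_i+\psi\mathbb E[r_i^2w_i|X_i]V_i}{V_i^2-\sigma_0^2}-Jt+o_p(\|t\|+n^{-1/2})+O_p(L^2\Delta_n/n),\tag{A.1}$$

where $J=\operatorname{diag}(\mathbb E[r_i^2w_ig_i'],1)$.

For $j=2$, the upper block of $J$ is $\mathcal V^{-1}$, and the upper block of the summand is $s_i^*$.

For $j=1$ and $L^2\Delta_n\to0$, Lemma 2 gives $\|(\mathcal I-Q)\boldsymbol\gamma\|=o_p(1)$. Lemma 1 and the Lipschitz dependence of $d_i$ on $(f_i,\pi_W,\vartheta)$ give $\|\check\psi\check D-\psi D\|_F^2=o_p(n)$. As these matrices are $\mathcal F$-measurable and have bounded rows,

$$\check\psi\check D'(\mathcal I-Q)\mathbf Y=\psi D'(\mathcal I-Q)\mathbf V+o_p(\sqrt n).$$

Hence $\Psi_1$ has the expansion (A.1), with upper block $\Gamma$ in $J$ and with $\sum_ir_ig_i+\psi D'Q\mathbf V$ as the upper block of the sum.

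In either case denote the leading average by $n^{-1/2}U_n$, so that $U_n=O_p(1)$. The point $\vartheta^\dagger$ with $t(\vartheta^\dagger)=n^{-1/2}J^{-1}U_n$ is within $O_p(1/\mu_n)$ of $\vartheta_0$. By Lemma 1, with probability tending to one, the search set contains $\vartheta^\dagger$ and lies within $2/L$ of $\vartheta_0$. Applying the expansion to both sides of $\|\Psi_j(\hat\vartheta_j)\|\le\|\Psi_j(\vartheta^\dagger)\|$ gives

$$t(\hat\vartheta_j)=n^{-1/2}J^{-1}U_n+o_p(n^{-1/2})+O_p(L^2\Delta_n/n).$$

Part (iii) follows. Part (ii) follows from (2.2) and Lyapunov's theorem.

For (i), condition first on $(\mathcal F,\mathbf V)$. The summands of $n^{-1/2}\sum r_ig_i$ are then independent and centered, their total covariance is $\Gamma+o_p(1)$, and Lyapunov's condition holds in probability. Given $\mathcal F$, the term $n^{-1/2}\psi D'Q\mathbf V$ is exactly $N(0,\nu D'Q^2D/n)$. Iterating conditional characteristic functions gives the conditional normal limit.

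It remains to show that $D'Q^2D/n\preceq\mathbb E[\bar d_i\bar d_i']+o_p(1)\mathcal I$. Write $D=R+\bar D_1+\bar D_2$. Here $R$ has rows $(d_i-\bar d_i)'$, and $\bar D_1$ and $\bar D_2$ hold the rows $\bar d_i'$ with $\|\bar d_i\|^2\le n/\sqrt L$ and $\|\bar d_i\|^2>n/\sqrt L$, respectively, and zeros elsewhere.

- The rows of $R$ have bounded second moments and are orthogonal in $L^2$ to the bounded variables $W_i$ and $Z_i$. By (A.3) below, $\|QR\|_F^2\le\operatorname{tr}(R'QR)=O_p(1+n/L)$.
- By Markov's inequality, $\bar D_2$ has $O_p(\sqrt L)$ nonzero rows. The corresponding principal submatrix of $Q$ has trace $O_p(L^{-1/2})$ by Lemma 2. Thus $\|Q\bar D_2\|_F^2=O_p(n/\sqrt L)$.
- The entries of $\bar D_1'\bar D_1/n$ have variance $O(L^{-1/2})$, and the mean of this matrix is at most $\mathbb E[\bar d_i\bar d_i']$.

Since $Q^2\preceq\mathcal I$, the claim follows. ∎

### A.2 Lemmas

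We may take $\pi\perp\ker\mathcal K$. For $\pi_\alpha=(\mathcal K+\alpha\mathcal I)^{-1}\mathcal K\pi$, Assumption 3 gives

$$\mathbb E(f_i-\langle\pi_\alpha,Z_i\rangle)^2+\alpha\|\pi_\alpha\|^2=\sum_j\frac{\alpha\kappa_j}{\alpha+\kappa_j}\langle\pi,\varphi_j\rangle^2\le C\alpha^{1+2\min(\rho,0)}.\tag{A.2}$$

**Lemma 1.** *The errors $\|\check f-f\|_{L^2}$, $\|\check\pi_W-\pi_W\|/\tau_n$ and $\|\check\vartheta-\vartheta_0\|$ are $O_p(\mu_n^{-c})$.*

*Proof.* We have $n_0^{-1/2}\le\tau_n\mu_n^{-1/2}$. By Chebyshev's inequality and $\mathbb E[Z_iW_i']=0$, each of the following is $O_p(n_0^{-1/2})$: the error $\check\pi_W-\pi_W$, the OLS coefficient of $Z$ on $W$, the operator $\check{\mathcal K}-\mathcal K$, and $n_0^{-1}\sum\check Z_iY_i-\tau_n\mathcal K\pi$.

Since $\|\mathcal K\pi\|\le C$, the resolvent identity with $\alpha=\mu_n^{-1/8}$ gives $\|\check\pi-\pi_\alpha\|=O_p(\mu_n^{-1/4})$ and $\|\check\pi\|=O_p(\mu_n^{1/8})$. With (A.2), this proves the first two claims. It also gives $\|\check\gamma-\gamma\|_{L^2}=O_p(\tau_n\mu_n^{-c})$, and hence the claim for $\check\sigma^2$.

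Multiply the equation for $\check\theta$ by $n_0^{-1}\mathcal S_n^{-1}$. Its left side becomes the gradient of a concave function of $\mathcal S_n'(\theta-\theta_0)$. The regressor $\mathcal S_n^{-1}\check x_i$ differs from $g_i$ by $o_p(1)$ in mean square, and is bounded by $C+|V_i|$ with probability tending to one.

Because $\check x_i'\theta_0=I_i-\psi(\check\gamma_i-\gamma_i)$, the gradient at zero is $O_p(\tau_n\mu_n^{-c})$. Keeping only the terms with $|V_i|\le1$ shows that the Hessian is at most $-c\mathcal I$ on the unit ball, with probability tending to one. Hence $\mathcal S_n'(\check\theta-\theta_0)=O_p(\tau_n\mu_n^{-c})$. ∎

**Lemma 2.** *Let $b=H\boldsymbol\gamma-\boldsymbol\gamma$. On an event in $\mathcal F$ whose probability tends to one, $\max_i(Q_{ii}+h_i)\le C/L$, $\|H\|\le2$ and $\|b\|\le2\|(\mathcal I-Q)\boldsymbol\gamma\|$. Moreover,*

$$\|(\mathcal I-Q)\boldsymbol\gamma\|^2=O_p\big(L(\Delta_n+n^{-c})\big).$$

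*Proof.* Let $Q_W$ be the projection on the columns of $\mathbf W$, and let $\tilde{\mathbf Z}=(\mathcal I-Q_W)\mathbf Z$. Then

$$Q=Q_W+\tilde{\mathbf Z}(\tilde{\mathbf Z}^*\tilde{\mathbf Z}+L\mathcal I)^{-1}\tilde{\mathbf Z}^*\preceq Q_W+\tilde{\mathbf Z}\tilde{\mathbf Z}^*/L,\qquad 0\preceq Q\preceq\mathcal I .\tag{A.3}$$

When $\mathbf W'\mathbf W/n\succeq\mathcal I/(2C_0)$, the rows of $\tilde{\mathbf Z}$ are bounded, so $Q_{ii}\le C/L$. The bound on $\|H\|$ follows. The other two bounds follow from $h_i\le Q_{ii}/(1-Q_{ii})$ and $b_i=-[(\mathcal I-Q)\boldsymbol\gamma]_i/(1-Q_{ii})$.

Now put $\alpha=L/n$. For $\rho\le0$ we use

$$\|(\mathcal I-Q)\boldsymbol\gamma\|^2\le\boldsymbol\gamma'(\mathcal I-Q)\boldsymbol\gamma=\min_{a,p}\{\|\boldsymbol\gamma-\mathbf Wa-\mathbf Zp\|^2+L\|p\|^2\}.$$

Taking $(a,p)=(\pi_W,\tau_n\pi_\alpha)$ and using (A.2) bounds the expectation by $C\mu_n^2\alpha^{1+2\rho}\le CL\Delta_n$.

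For $\rho>0$ we have $\|\pi\|\le C$. Let $\tilde{\mathcal K}=\tilde{\mathbf Z}^*\tilde{\mathbf Z}/n=\mathcal K+O_p(n^{-1/2})$ and $\alpha_1=n^{-1/4}\ge\alpha$. Then

$$\|(\mathcal I-Q)\boldsymbol\gamma\|^2=n\tau_n^2\alpha^2\langle\pi,\tilde{\mathcal K}(\tilde{\mathcal K}+\alpha\mathcal I)^{-2}\pi\rangle\le L\langle\pi,\alpha_1(\tilde{\mathcal K}+\alpha_1\mathcal I)^{-1}\pi\rangle .$$

Replacing $\tilde{\mathcal K}$ by $\mathcal K$ changes the last inner product by $O_p(n^{-1/4})$. By Assumption 3, it is then at most $C\alpha_1^{\min(2\rho,1)}$. ∎

**Lemma 3.** *Expansion (A.1) holds.*

*Proof.* We work on the event in Lemma 2. Let $\mathcal N$ be a ball of small fixed radius around $\vartheta_0$, and let $v$ be small enough that $\Omega-v\mathbf a\mathbf a'\succeq\Omega/2$ on $\mathcal N$.

The function $\ell_i$ is bounded by $CT^2$ and vanishes for $|Y|>T$. Differentiating the normal density shows that any fixed partial derivative of $M_i$ is at most $CT^2(1+|\gamma|)^C\exp\{-c(|\gamma|-T)_+^2\}$. Consequently,

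$$\sup_\gamma\,(1+|\gamma|)\,\|\partial^kM_i(\vartheta,\gamma,v)\|\le C_T\quad\text{for each fixed multi-index }k.\tag{A.4}$$

*Step 1: the conditional mean.* Write $\tilde\gamma_i=\gamma_i+b_i+e_i$. Given $\mathcal F$, the noise $e_i$ is $N(0,v_i)$ with $v_i=\sigma_0^2h_i$, and it is independent of $V_i$. By construction,

$$\mathbb E[M_i(\vartheta,\gamma+e_i,v_i)|\mathcal F]=M_i(\vartheta,\gamma,0)=:m(\gamma).$$

Differentiating this identity and integrating by parts gives $\mathbb E[e_i\,\partial_\gamma M_i(\vartheta,\gamma+e_i,v_i)|\mathcal F]=v_im''(\gamma)$. If $\widehat M_i$ were computed with $v=v_i$, its conditional mean would therefore be

$$m(\gamma_i+b_i)-b_im'(\gamma_i+b_i)=m(\gamma_i)+O(C_Tb_i^2).$$

Using $v=\sigma^2h_i$ instead adds $O(C_T\|t\|/L)$, by (A.4).

The quantity $M_i(\vartheta,\gamma_i,0)$ depends on $\vartheta$ only through $(\beta\gamma_i+W_i'\lambda,\delta,\sigma^2)$. This vector is affine in $t$ with bounded coefficients. Let

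$$s_i=\Big(r_ig_i',\ \frac{V_i^2-\sigma_0^2}{2\sigma_0^4}\Big)',\qquad J_n=\frac1n\sum_i\mathbb E[\ell_is_i'|\mathcal F].$$

A Taylor expansion gives

$$\frac1n\sum_i\mathbb E[\widehat M_i(\vartheta)-\ell_i|\mathcal F]=J_nt+O\big(C_T\{\|t\|^2+\|t\|/L+\|b\|^2/n\}\big).\tag{A.5}$$

*Step 2: equicontinuity.* Let $\mathbb G(\vartheta)=n^{-1/2}\sum_i\{\widehat M_i(\vartheta)-\mathbb E[\widehat M_i(\vartheta)|\mathcal F]\}$. Each coordinate of each $\vartheta$-derivative of $\widehat M_i$ has the form $F_{1i}(\tilde\gamma_i)+F_{2i}(\tilde\gamma_i)V_i$. By (A.4), the functions $F_{1i}$, $F_{2i}$ and their first derivatives are bounded by $C_T$.

The gradient of the sum over $i$ with respect to $\mathbf V$ is $(F_{2i})_i+H'(F_{1i}'+F_{2i}'V_i)_i$, whose mean square is at most $C_Tn$. The Gaussian Poincaré inequality gives $\mathbb E[\|\partial^k\mathbb G(\vartheta)\|^2|\mathcal F]\le C_T$. Integrating over $\mathcal N$ and applying the Sobolev embedding gives $\sup_{\mathcal N}\|\nabla\mathbb G\|=O_p(C_T)$. Thus $\mathbb G(\vartheta)=\mathbb G(\vartheta_0)+o_p(1)$ uniformly over $\|\vartheta-\vartheta_0\|\le2/L$.

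*Step 3: linearization at $\vartheta_0$.* For $\widehat M_i(\vartheta_0)$ itself,

$$F_{1i}'(\gamma)=(\gamma_i-\gamma)\partial_\gamma^2M_i+v_i\partial_\gamma^3M_i,\qquad F_{2i}=\partial_\gamma M_i .$$

The Poincaré inequality now gives $\operatorname{Var}(\sum_iF_{1i}(\tilde\gamma_i)|\mathcal F)\le C_T\sum_i(b_i^2+h_i)$.

Let $\dot M_i=\partial_\gamma M_i(\vartheta_0,\gamma_i,0)=\mathbb E[\ell_is_{\gamma i}|\mathcal F]$ and, coordinatewise, $\Lambda_i=F_{2i}(\tilde\gamma_i)-\dot M_i$. This variable does not depend on $V_i$, and $|\partial\Lambda_i/\partial V_j|\le C_T|H_{ij}|$. Two integrations by parts give

$$\mathbb E\Big[\Big(\sum_i\Lambda_iV_i\Big)^2\Big|\mathcal F\Big]=\sigma_0^2\sum_i\mathbb E[\Lambda_i^2|\mathcal F]+\sigma_0^4\sum_{i\ne j}\mathbb E\Big[\frac{\partial\Lambda_i}{\partial V_j}\frac{\partial\Lambda_j}{\partial V_i}\Big|\mathcal F\Big]\le C_T\sum_i(b_i^2+h_i).$$

This bound is $o_p(n)$, by Lemma 2 and $\Delta_n/n\le n^{-1-2\rho}$. Hence $\mathbb G(\vartheta_0)=n^{-1/2}\sum_i\dot M_iV_i+o_p(1)$.

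*Step 4: removing the pilot.* The residual $r_i$ is Lipschitz in $I_i$. The bounded quantities $q_i$ and $d_i$ are Lipschitz in $(f_i,\pi_W,\vartheta)$. Therefore

$$\|\ell_i-\ell_i^0\|\le C(1+V_i^2)\big(|\check f_i-f_i|+\|\check\pi_W-\pi_W\|+\|\check\vartheta-\vartheta_0\|+1\{|Y_i|>T\}\big).$$

By Lemma 1, $n^{-1}\sum_i\mathbb E[\|\ell_i-\ell_i^0\|^2|\mathcal F]=o_p(1)$. It follows that $J_n=J+o_p(1)$. Conditional independence and $\mathbb E[\ell_i^0|X_i]=0$ also give

$$\frac1{\sqrt n}\sum_i\{\ell_i-\mathbb E[\ell_i|\mathcal F]-\dot M_iV_i\}=\frac1{\sqrt n}\sum_i\{\ell_i^0-\mathbb E[\ell_i^0s_{\gamma i}|X_i]V_i\}+o_p(1).$$

Finally, $\mathbb E[\ell_i^0s_{\gamma i}|X_i]=(-\psi\mathbb E[r_i^2w_i'|X_i],\,0)'$. Combining this with (A.5), Steps 2 and 3 and Lemma 2 proves (A.1). ∎

## Appendix B: Proofs of the results in Section 4

Stars denote quantities of the base model. The hypotheses of Theorems 2 and 3 imply $\rho\le0$, and the arguments apply along any subsequence.

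The observed outcomes are functions of the latent pairs $(Y_i,y_i^*)$, where $y_i^*=I_i-\eta_i$. Given $X_i$, such a pair is normal with mean $\gamma_i\mathbf a+(0,W_i'\lambda)'$ and covariance $\Omega$. It therefore suffices to bound distances between laws of the latent data. If $\Sigma_0\succeq c\mathcal I$ and $\Sigma_1\succeq\Sigma_0/2$, the inequality $x-\log(1+x)\le x^2$ for $x\ge-1/2$ gives

$$\mathrm{KL}\big(N(m_1,\Sigma_1)\,\|\,N(m_0,\Sigma_0)\big)\le C\big(\|m_1-m_0\|^2+\|\Sigma_1-\Sigma_0\|_F^2\big).\tag{B.1}$$

The constructions append normal instruments. Lemma 4 truncates them so that the laws belong to $\mathcal P_n(B_n)$, at a cost of $o(1)$ in total variation. We compute distances before truncation.

### B.1 Proofs

**Proof of Theorem 2.**

*Step 1: a least favorable submodel.* Let $\zeta$ be the first column of $\mathcal V_*$. Let $\chi_i^+=\psi\sigma^2d_i'\zeta/(1+\nu q_i)$, evaluated in the base model at $\lim\tau_n$. This function is bounded. Consider the possibly nonlinear submodel

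$$\gamma_{u,i}=\gamma_{*i}+u\chi_i^+/\sqrt n,\qquad\theta_u=\theta_*+u\,\mathcal S_n'^{-1}\zeta/\sqrt n,\qquad u\in\mathbb R .\tag{B.2}$$

As a function of the observations, its probit index is $I_i+un^{-1/2}(g_i'\zeta-\psi_u\chi_i^+)$, where $\psi_u=\psi_*+O(1/\mu_n)$.

The second and third derivatives of $\log\Phi$ are bounded. A Taylor expansion and (2.2) therefore show that the log likelihood ratio against $u=0$ is

$$un^{-1/2}\sum_i\zeta's_i^*-\tfrac12u^2\mathcal V_{*,11}+o_p(1).$$

Also, $\mu_n(\beta_u-\beta_*)=u\mathcal V_{*,11}$.

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal family with information $\mathfrak i$ and normalized target $ku$, the limiting maximal risk for the loss $1\{|\cdot|>x\}$, with a supremum over finite sets of $u$, is at least $\Pr(|N(0,k^2/\mathfrak i)|>x)$. Here $k^2/\mathfrak i=\mathcal V_{*,11}$, so the asserted bound holds over (B.2). It remains to imitate (B.2) by mixtures of linear first stages.

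*Step 2: the set $\mathcal R_n$.* Write $\chi_i^+=W_i'a_\chi+\chi_i$ with $\mathbb E[W_i\chi_i]=0$. Let

$$\epsilon=\min(B_n\Delta_n,\log n)^{-1/8},\qquad K=\lceil n/\epsilon\rceil .$$

For $|u|\le1/\epsilon$ and $z\in\mathbb R^K$ with $\|z\|\le2\epsilon$, append $\xi_i=\chi_iz+G_i$, where $G_i\sim N(0,\mathcal I_K)$. Use the parameter $\theta_u$ and the first stage

$$\gamma_i=\gamma_{*i}+un^{-1/2}\big(W_i'a_\chi+\epsilon^{-2}z'\xi_i\big).$$

Since $\mu_n^2\ge n^{1+2\rho}/\log n$ eventually, $\theta_u\to\theta_*$ uniformly. The coefficient $b=uz/(\epsilon^2\sqrt n)$ satisfies

$$\|b\|^2K^{1+2\rho}/\tau_n^2\le C\epsilon^{-5}/\Delta_n\le C\epsilon^3B_n .$$

Thus Lemma 4 applies. Let $\mathcal R_n$ be the resulting set of truncated laws.

On $\mathcal R_n$, the parameters and the functions $f_i$ and $\gamma_i$ converge uniformly to their base limits. So do $q_i$, $d_i$, $\Gamma$ and $\mathcal V$.

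For $\mathcal W$, write an element of the enlarged linear span as $l_i+p'\xi_i$, with $l_i$ in the base span. Its squared norm is at least $\|p\|^2/2$, because the truncated $G_i$ is centered, independent of the base variables, and has covariance at least $\mathcal I/2$. Its inner product with $d_{*i}-\bar d_{*i}$ is

$$(p'z)\,\mathbb E[\chi_i(d_{*i}-\bar d_{*i})]=O(\epsilon\|p\|).$$

Enlarging the span therefore changes the projection of $d_{*i}$ by $O(\epsilon)$, and $\mathcal W\to\mathcal W_*$ uniformly.

*Step 3: the mixture.* Fix $u$ and draw $z\sim N(0,\epsilon^2\mathcal I_K/K)$. Then $\|z\|\le2\epsilon$ with probability tending to one. Condition on the base exogenous variables, and let $\Xi$ be the matrix with rows $\xi_i'$. Its columns $\Xi_k$ are iid $N(0,\Sigma)$, where

$$\Sigma=\mathcal I_n+\epsilon^2\boldsymbol\chi\boldsymbol\chi'/K\preceq2\mathcal I_n .$$

The posterior of $z$ given $\Xi$ is normal, with scalar precision $K/\epsilon^2+\|\boldsymbol\chi\|^2$ and mean $\Xi'\boldsymbol\chi$ divided by that precision. Hence

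$$\epsilon^{-2}\Xi z\mid\Xi\ \sim\ N(A\boldsymbol\chi,\ \epsilon^{-2}A),\qquad A=\frac{\Xi\Xi'}{K+\epsilon^2\|\boldsymbol\chi\|^2}.$$

The form of $\Sigma$ gives $\mathbb E[A\boldsymbol\chi]=\boldsymbol\chi$ exactly. Independence of the columns gives

$$\mathbb E\|A\boldsymbol\chi-\boldsymbol\chi\|^2\le\frac{\mathbb E[\|\Xi_1\|^2(\Xi_1'\boldsymbol\chi)^2]}K\le Cn\epsilon,\qquad \mathbb E\|A\|_F^2\le\|\Sigma\|_F^2+\frac{\mathbb E\|\Xi_1\|^4}K\le Cn .$$

Compare the mixture with (B.2) augmented by a matrix $\Xi$ having the same conditional law. In the augmented experiment $\Xi$ does not affect likelihood ratios, so Step 1 still applies.

Given all exogenous variables, both latent laws are normal. Their means differ by $un^{-1/2}(A\boldsymbol\chi-\boldsymbol\chi)\otimes\mathbf a$. The mixture has the additional covariance $u^2(n\epsilon^2)^{-1}A\otimes\mathbf a\mathbf a'$. By (B.1), the divergence is at most

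$$C\{u^2\epsilon+u^4/(n\epsilon^4)\}\to0 .$$

By Pinsker's inequality the total variation distance vanishes. Every law in the mixture has $\beta=\beta_u$, so the bound in Step 1 transfers to $\mathcal R_n$. ∎

**Proof of Theorem 3.** Take a base model with $\beta=\psi=\sigma=1$, so that $\delta=2$. Add an unobserved independent $e_i\sim N(0,v)$ to $\gamma_{*i}$. The latent covariance becomes $\Omega+v\mathbf a\mathbf a'$. Regressing the latent error on $V_i+e_i$ and rescaling shows that the observations again follow (2.1), now with

$$\sigma^2(v)=1+v,\qquad\theta(v)=\Big(1+\frac v{1+v}\Big)^{-1/2}\Big(1,\ \lambda',\ 2-\frac v{1+v}\Big)'.$$

In particular, $\delta(v)=2-2v+O(v^2)$ and $\beta(v)=1-v/2+O(v^2)$. We argue for $\delta$; the argument for $\beta$ is the same.

(i) Let

$$E=\min(B_n\Delta_n/\sqrt n,\ \log n),\qquad K=\lceil nE^{1/2}\rceil,\qquad v=E^{1/8}/\sqrt n,$$

and append $\xi_i\sim N(0,\mathcal I_K)$. Under the null, $\xi_i$ is irrelevant and the parameters are $\theta(v)$ and $\sigma^2(v)$. Under the alternative, the parameters are $\theta(0)$ and $\sigma^2(0)$, and $\gamma_i=\gamma_{*i}+b'\xi_i$ with $b\sim N(0,v\mathcal I_K/K)$.

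With probability tending to one, $\|b\|^2\le2v$. On that event $\|b\|^2K^{1+2\rho}/\tau_n^2\le CE^{-3/8}B_n$, so Lemma 4 applies.

Represent the null by the latent data before rescaling. Given the exogenous variables, the two latent laws have equal means. Their covariances differ by $v(\Xi\Xi'/K-\mathcal I_n)\otimes\mathbf a\mathbf a'$. By (B.1), the divergence is at most

$$Cv^2n(n+1)/K\le CE^{-1/4}\to0 .$$

The two values of $\delta$ differ by at least $v$, and those of $\beta$ by at least $v/4$. The two-point argument gives the claim with $x_n=E^{1/8}/8$.

(ii) We use Verzelen and Gassiat (2018, Theorem 4.5 in the arXiv version). Consider $N$ iid observations of $(G,R)$, where $G\sim N(0,\Sigma)$ is $K$-dimensional and $R|G\sim N(b_0'G,\sigma_R^2)$. For every $\varsigma>0$ there is $M>1$ with the following property. If $N^{1+\varsigma}/K\to0$, the minimax mean squared error for $\sigma_R^2/\operatorname{Var}(R)$ has a positive lower limit, where the maximum is over all $b_0$, all $\sigma_R>0$ and all $\Sigma$ with $\mathcal I/M\preceq\Sigma\preceq M\mathcal I$.

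Take

$$N=2n,\qquad K=\lceil n^{1+\varepsilon/2}\rceil,\qquad \varsigma=\varepsilon/4,\qquad v=\tau_n^2K^{-1-2\rho}/\log n .$$

Then $\Delta_nn^{-1-\varepsilon}=o(v)$. Let $\hat s^2$ be the mean of $R_i^2$ over the second half of the regression sample, so that $\hat s^2/\operatorname{Var}(R)\to_p1$ uniformly.

Simulate $n$ base observations with $\sqrt vR_i/\hat s$ added to $\gamma_{*i}$, and append $\xi_i=G_i$, using the first half. Given $\hat s$, the result is an iid sample from (2.1). The coefficient on $\xi_i$ is $b=\sqrt vb_0/\hat s$, and the structural parameter is $\theta(v\sigma_R^2/\hat s^2)$. With probability tending to one, $\|b\|^2\le2Mv$ and $\sigma_R^2/\hat s^2\le2$, so Lemma 4 applies with $B_n=B_*$.

If the claim failed, some estimator would satisfy $\hat\delta-\delta=o_p(v)$ uniformly along a subsequence. Then $(2-\hat\delta)/(2v)$, clipped to $[0,1]$, would estimate $\sigma_R^2/\operatorname{Var}(R)$ with uniformly vanishing mean squared error. Averaging over the simulation does not increase that error. This contradicts the cited theorem. ∎

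**Proof of Corollary 1.** Sufficiency follows from Theorem 1, since the estimators and the bound on $\mathcal V$ do not depend on $B$.

Suppose that an estimator has property (a) but $\Delta_n\not\to0$. Pass to a subsequence on which $\Delta_n\ge c$ and $\tau_n$ converges. By a diagonal argument, the inequality in (a) with $x=1$ still holds for some $B_n\to\infty$ with $B_n\le\log n$. Apply Theorem 2 to Example 1 with nonconstant $q_i$. It gives

$$2\Phi(1)-1\le2\Phi\big(\sqrt{\mathcal W_{*,11}/\mathcal V_{*,11}}\big)-1,$$

which contradicts $\mathcal W_{*,11}<\mathcal V_{*,11}$.

For (b), choose $x$ such that the limiting probability is at most $1/4$ for every $B$, and hence for some slowly growing $B_n$. If $\Delta_n\ge c\sqrt n$ along a subsequence, this contradicts Theorem 3(i). ∎

### B.2 Lemma

**Lemma 4.** *Let $\rho\le0$, $K\ge n$ and $M\ge1$, with $M$ fixed. Let $\xi_i=\chi_iz+G_i\in\mathbb R^K$, where $\|z\|\le1$ and $\chi_i$ is a fixed bounded function of the base exogenous variables with $\mathbb E[W_i\chi_i]=0$. Let $G_i\sim N(0,\Sigma)$ be independent of the base model, with $\Sigma\preceq M\mathcal I$. Append $\xi_i/\sqrt{MK}$ to $Z_i$ in new orthogonal coordinates, add $b'\xi_i$ to $\gamma_i$, and change $(\theta,\sigma^2,\pi_W)$ by $o(1)$. Suppose that*

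$$\|b\|^2K^{1+2\rho}/\tau_n^2=o(B_n).$$

*Then replacing $G_i$ by $G_i1\{\|G_i\|^2\le4MK,\ |b'G_i|\le\|b\|\log n\}$ changes the law of the sample by $o(1)$ in total variation. For large $n$ the resulting law belongs to $\mathcal P_n(B_n)$.*

*Proof.* The truncation alters some observation with probability at most $n\{e^{-K/2}+2e^{-(\log n)^2/(2M)}\}\to0$. It is symmetric in $G_i$, so $\mathbb E[Z_iW_i']=0$ is preserved. The appended block has norm at most 3 for large $n$. Furthermore,

$$|f_i-f_{*i}|\le C\|b\|\log n/\tau_n\le CB_n^{1/2}K^{-(1+2\rho)/2}\log n\to0 .$$

Thus Assumption 2 holds for large $C_0$.

The new coefficient is $\pi_*+p$, where $p=\sqrt{MK}\,b/\tau_n$ lies in the new coordinates. For $-1/2<\rho\le0$, Hölder's inequality gives

$$\|x\|_\rho^2\le\langle x,\mathcal Kx\rangle^{-2\rho}\|x\|^{2+4\rho}\qquad\text{for all }x\in\mathcal H .$$

Taking $x=\pi_*$ gives $\|\pi_*\|_\rho^2\le B_*/4$ for large $B_*$. Taking $x=p$ gives $\|p\|_\rho^2\le C\|b\|^2K^{1+2\rho}/\tau_n^2=o(B_n)$. The triangle inequality yields Assumption 3 with radius $B_n$. ∎

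## References

Antoine, B. and E. Renault (2009). Efficient GMM with nearly-weak instruments. *Econometrics Journal* 12.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bradic, J., V. Chernozhukov, W. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Carrasco, M. (2012). A regularization approach to the many instruments problem. *Journal of Econometrics* 170.

Cattaneo, M., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Hansen, C. and D. Kozbur (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. *Journal of Econometrics* 182.

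Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. and P. Bickel (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

Rivers, D. and Q. Vuong (1988). Limited information estimators and exogeneity tests for simultaneous probit models. *Journal of Econometrics* 39.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Seong, D. (2022). Binary response model with many weak instruments. arXiv:2201.04811.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

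van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24. arXiv:1602.08006.
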